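\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newcommand{\av}[1]{\langle #1\rangle_0}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\Prob}{\mathop{\rm Prob}}
\begin{document}

\begin{center}
{\large\bf TAP free energy of the Hopfield model:\\
a short proof at every order of the Plefka expansion}

\vspace{5mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Nakanishi and Takayama obtained the Thouless--Anderson--Palmer (TAP) free energy
of the Hopfield model by keeping the extensive part of each order of the Plefka
expansion. We give a short and elementary proof of their formula in this same
order-by-order sense, for independent unbiased $\pm1$ patterns and any positive
storage ratio $\alpha$. At fixed magnetizations, the free energies of two systems
sharing only one spin add. This fact and a count of indices leave only ring
clusters, at all orders at once. At each order the error is of order one for given
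magnetizations, and with probability tending to one it is subextensive for all
magnetizations simultaneously. We also prove that, for $T>1$, the linearized TAP
equations become marginal in the large-system limit exactly at $T=1+\sqrt\alpha$.
\end{abstract}

\section{Introduction}

A network of two-state neurons can serve as a memory when the patterns to be
recalled are written into its synapses. In the model of Hopfield \cite{Hop} the
$N$ neurons are Ising spins, and each coupling is a sum over $p$ random patterns.
When $p/N$ tends to a positive number $\alpha$, the patterns interfere and the
network resembles a spin glass. The replica calculation of Amit, Gutfreund and
Sompolinsky \cite{AGS} places the transition from the paramagnetic to the
spin-glass phase at the temperature $1+\sqrt\alpha$.

Thouless, Anderson and Palmer (TAP) \cite{TAP} described a single sample of a spin
glass by a free energy depending on its local magnetizations. Plefka \cite{Ple}
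recovered their expression by expanding in the couplings at fixed magnetizations.
For independent couplings nothing beyond the second order is extensive.

TAP equations for the Hopfield model were first given by M\'ezard, Parisi and
Virasoro \cite{MPV}. Nakanishi and Takayama (NT) \cite{NT} found the free energy
by Plefka's method. Every order is now extensive, and the $n$-th is given by rings
of $n$ spins. NT computed the third and fourth orders by computer algebra. At
higher orders they identified the term which produces the rings and discarded the
others without an estimate. Parisi and Potters \cite{PP} had met the same rings for
orthogonal couplings. Maillard {\it et al} \cite{Mai} conjectured that they
dominate for all rotationally invariant couplings, and K\"uhn \cite{Kuh} supplied
the missing cancellations by a calculus of Feynman diagrams.

The purpose of this paper is to prove the NT formula without calculating high
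derivatives or cancelling diagrams. The obstacle is that rings are not the only
clusters of extensive size. Two rings touching at a site are just as large, so one
has to know that their coefficient is zero. We obtain this by multiplying two Gibbs
densities. The same product gives the coefficient of a ring, and a count of the
kind introduced by Wigner \cite{Wig} does the rest. The absence of clusters which
fall apart at one site is itself an old idea, due to Mayer \cite{May} for gases and
noted by Georges and Yedidia \cite{GY} for spins. As in \cite{NT}, the limit
$N\to\infty$ is taken in each order before the orders are summed.

Section 2 contains the whole proof for given magnetizations. Appendix A adds
uniformity in the magnetizations, which allows them to depend on the patterns.
The transition temperature is obtained in section 3, with the help of Appendix B.
In section 4 we compare the argument with earlier ones.

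\section{Proof of the Formula for the TAP Free Energy}

The spins $S_i=\pm1$, $i=1,\dots,N$, have the energy
\begin{equation}
H=-\sum_{i<j}J_{ij}S_iS_j,\qquad
J_{ij}=\frac1N\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu\quad(i\ne j),\qquad J_{ii}=0 .
\label{H}
\end{equation}
The $\xi_i^\mu$ are independent unbiased signs, and $p/N\to\alpha\in(0,\infty)$.
An overline denotes the average over them. For $m\in(-1,1)^N$ and $T=1/\beta>0$,
the Plefka expansion is the Taylor series in $a$ of
\begin{equation}
F(a)=-T\ln\sum_S\exp\Big(-\beta aH+\beta\sum_ih_i^{\rm ex}S_i\Big)
+\sum_ih_i^{\rm ex}m_i ,
\label{F}
\end{equation}
where the fields are adjusted so that each $S_i$ has mean $m_i$.

Let $\av{\cdots}$ be the average over independent spins with means $m_i$. Put
$x_i=S_i-m_i$, $v_i=\av{x_i^2}=1-m_i^2$ and $q=N^{-1}\sum_im_i^2$. For arbitrary
couplings $K=(K_{ij})_{i<j}$ define
\begin{equation}
\Phi(K)=\min_h\,\ln\av{e^U},\qquad U=\sum_{i<j}K_{ij}x_ix_j+\sum_ih_ix_i .
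\end{equation}
The function of $h$ has a positive definite Hessian and tends to infinity with
$|h|$. Its minimizer is therefore unique and analytic in $K$, and
$\rho_K=e^{U-\Phi}$ is the only function of the form $e^{U-{\rm const}}$ with
couplings $K$ for which
\begin{equation}
\av{\rho_K}=1,\qquad \av{\rho_Kx_i}=0\quad\mbox{for all }i .
\label{char}
\end{equation}
Stationarity in $h$ also gives
\begin{equation}
\partial\Phi/\partial K_{ij}=\av{\rho_Kx_ix_j},
\label{der}
\end{equation}
so the Taylor series of $\Phi$ starts at second order. Up to terms linear in $x$,
which only shift the fields, $S_iS_j$ equals $m_im_j+x_ix_j$, and the logarithm of
the weight of $S$ in $\av{\cdots}$ equals minus the entropy
\[
s(m)=-\sum_i\Big(\frac{1+m_i}2\ln\frac{1+m_i}2+\frac{1-m_i}2\ln\frac{1-m_i}2\Big).
\]
Hence
\begin{equation}
F(a)=-Ts(m)-a\sum_{i<j}J_{ij}m_im_j-T\Phi(a\beta J).
\label{FPhi}
\end{equation}
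For $n\ge2$ the coefficient of $a^n$ is thus $-\beta^{n-1}\Phi_n$, where $\Phi_n$ is
the part of degree $n$ of $\Phi$, evaluated at $K=J$. We determine $\Phi_n$ in four
steps. Constants $C$ and $c>0$ depend only on $n$ and on the sequence $p/N$.

\medskip\noindent{\it Clusters.}
A monomial in the $K_{ij}$ is a {\it cluster} $G$, that is, a graph with one bond
for each factor, repeated bonds being allowed. Call its coefficient in $\Phi$ the
weight $w_G$. A spin touched by no coupling has $h_i=0$ and drops out. So $w_G$
depends only on the shape of $G$ and on the $m_i$ at its sites.

This dependence is polynomial. Indeed, with
$D_ig=\frac12(g|_{S_i=1}-g|_{S_i=-1})$ we have $\av{x_ig}=v_i\av{D_ig}$ and
$\av{D_iU}=h_i$, so that (\ref{char}) gives
$h_i=-\sum_{r\ge2}\av{D_i(U^r)}/r!$. Since $h=0$ at $K=0$, this expresses each
Taylor coefficient of $h$ as a polynomial in $m$ and in those of lower order.
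Substitution in $\ln\av{e^U}$ proves the claim.

\medskip\noindent{\it Two systems sharing one spin.}
Suppose that $K'$ couples only sites of a set $V'$, that $K''$ couples only sites of
$V''$, and that $V'\cap V''$ contains at most one site $j$. Then
\begin{equation}
\rho_{K'+K''}=\rho_{K'}\,\rho_{K''},\qquad \Phi(K'+K'')=\Phi(K')+\Phi(K'').
\label{glue}
\end{equation}
To see this, average $\rho_{K''}$ over the spins outside $V'$. The result depends
on $S_j$ at most, so it is affine in $x_j$, and by (\ref{char}) it equals 1. Thus
$\av{\rho_{K'}\rho_{K''}g}=\av{\rho_{K'}g}$ for every function $g$ of the spins in
$V'$, and likewise with the two systems exchanged. The product
$\rho_{K'}\rho_{K''}$ therefore satisfies (\ref{char}). It has the required
exponential form, and (\ref{glue}) follows by uniqueness.

Call $G$ {\it irreducible} if its bonds cannot be divided into two non-empty sets
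with at most one site in common. The right-hand side of (\ref{glue}) for $\Phi$ has
no monomial mixing $K'$ and $K''$. Hence $w_G=0$ {\it unless $G$ is irreducible}.
An irreducible cluster is connected. If it has at least two bonds, each bond lies
on a cycle, where a double bond counts as a cycle of length two.

\medskip\noindent{\it The weight of a ring.}
A {\it ring} is a cluster consisting of one cycle. If $K_{ij}$ is the only
coupling, (\ref{char}) forces $\rho_K=1+t_{ij}x_ix_j$, and $D_iD_j\ln\rho_K=K_{ij}$
gives $t_{ij}=K_{ij}+O(K_{ij}^2)$. By (\ref{glue}), the density of an open chain
$1,2,\dots,n$ is the product of these factors. On such a chain (\ref{der}) reads
\begin{equation}
\frac{\partial\Phi}{\partial K_{1n}}
=\Big\langle x_1x_n\prod_{i<n}(1+t_{i,i+1}x_ix_{i+1})\Big\rangle_0
=t_{12}\cdots t_{n-1,n}\,v_1\cdots v_n .
\end{equation}
So a ring has weight $v_1\cdots v_n$ for $n\ge3$, and $\frac12v_1v_2$ for $n=2$.
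In both cases the rings contribute to $\Phi_n$ the amount
\begin{equation}
R_n=\frac1{2n}\sum_{i_1,\dots,i_n\ {\rm distinct}}
J_{i_1i_2}J_{i_2i_3}\cdots J_{i_ni_1}\,v_{i_1}\cdots v_{i_n}.
\end{equation}

\medskip\noindent{\it Counting indices.}
Let $G$ be irreducible, with sites $1,\dots,k$ and $n\ge2$ bonds. For non-random
vectors $f_1,\dots,f_k\in[-1,1]^N$ write $[f_b]=N^{-1}\sum_if_b(i)$ and
\begin{equation}
\Sigma_G(f)=\sum_{i_1,\dots,i_k\ {\rm distinct}}\ \prod_{b=1}^kf_b(i_b)
\prod_{{\rm bonds}\ bb'}J_{i_bi_{b'}} .
\label{Sigma}
\end{equation}
Put $\Delta_G=\Sigma_G-p\prod_b[f_b]$ if $G$ is a ring, and $\Delta_G=\Sigma_G$
otherwise. We show that
\begin{equation}
\overline{\Delta_G(f)^2}\le C\epsilon,\qquad \epsilon=\min_b\,[\,|f_b|\,]\le1 .
\label{count}
\end{equation}

Insert (\ref{H}) in (\ref{Sigma}), so that each bond receives a pattern index. A term
is then $N^{-n}\prod_bf_b(i_b)$ times a product of $2n$ signs. Draw each distinct
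$\xi_i^\mu$ of this product as a {\it link} between a node for the site $i$ and a
node for the pattern $\mu$. The resulting diagram is connected. Each node is one
summation index, so the sum of $\prod_b|f_b(i_b)|$ over the terms with at most $r$
nodes is at most $C\epsilon N^r$.

A product of signs has mean 1 if it uses every link an even number of times, and
mean 0 otherwise. In the first case there are at most $n$ links, hence at most
$n+1$ nodes. The terms with at most $n$ nodes contribute $O(\epsilon)$ to
$\overline{\Sigma_G}$. With $n+1$ nodes, the diagram is a tree and every link is used
exactly twice. No site $i$ can then have two links: removing $i$ would disconnect
the tree, and sorting the bonds by the component containing their pattern would
divide $G$ at that one site. So each site has one link and lies on two bonds. This
means that $G$ is a ring whose bonds all carry the same pattern. For a ring these
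terms add up to $p\prod_b[f_b]+O(\epsilon)$. Hence
$\overline{\Delta_G}=O(\epsilon)$ for every irreducible $G$.

Two products of signs are uncorrelated unless the links used an odd number of times
form the same non-empty set in both. Their joint diagram is then connected and has
at most $2n$ links. If it had $2n+1$ nodes, it would be a tree with every link used
exactly twice, and a shared link would be used by just one bond of the first
product. A cycle of $G$ through that bond would give a closed walk crossing this
link once, which is impossible in a tree. So there are at most $2n$ nodes, and the
variance of $\Sigma_G$ is at most $N^{-2n}\cdot C\epsilon N^{2n}$. This proves
(\ref{count}).

\medskip
Only finitely many shapes have $n$ bonds, and their weights are polynomials. Thus
$\Phi_n-R_n$ and $R_n-p(1-q)^n/2n$ are finite linear combinations of the
$\Delta_G(f)$, with coefficients independent of $N$, in which $f_b(i)$ is $v_i$ or a
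power of $m_i$. Differentiation in $m_i$ replaces one $f_b$ at a time by a bounded
vector supported at $i$, and then $\epsilon=O(1/N)$. We have proved part (i) of the
following result. Part (ii) is deduced from (\ref{count}) in Appendix A.

\medskip\noindent{\bf Theorem.} {\it Let $p/N\to\alpha\in(0,\infty)$ and fix
$n\ge2$. Write the coefficient of $a^n$ in $F(a)$ as $-\beta^{n-1}\Phi_n$, and let
$E_n$ be either of the differences
\[
\Phi_n-R_n,\qquad \Phi_n-\frac{p}{2n}(1-q)^n .
\]
{\rm(i)} For every non-random $m\in(-1,1)^N$ and every site $i$,
\[
\overline{E_n^2}\le C,\qquad \overline{(\partial E_n/\partial m_i)^2}\le C/N .
\]
{\rm(ii)} With probability tending to one, all $m\in(-1,1)^N$ satisfy}
\[
|E_n|+\sum_i|\partial E_n/\partial m_i|\le CN^{4/5}.
\]

The TAP free energy is the sum at $a=1$ of the extensive parts of all orders. By
(\ref{FPhi}) and the theorem it is
\begin{equation}
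F_{\rm TAP}=-\sum_{i<j}J_{ij}m_im_j-Ts(m)+F_{\rm cluster},\qquad
F_{\rm cluster}=-\sum_{n\ge2}\beta^{n-1}R_n ,
\end{equation}
which is equations (18)--(20) of \cite{NT}. The theorem also allows us to replace
each $R_n$ by $\alpha N(1-q)^n/2n$. For $\beta(1-q)<1$ the resulting series
converges to
\begin{equation}
F_{\rm cluster}=\frac{\alpha N}2\big\{1-q+T\ln[1-\beta(1-q)]\big\}.
\label{closed}
\end{equation}
With this form, $\partial F_{\rm TAP}/\partial m_i=0$ becomes
\begin{equation}
T\tanh^{-1}m_i=\sum_jJ_{ij}m_j-\frac{\alpha\beta(1-q)}{1-\beta(1-q)}\,m_i .
\label{TAPeq}
\end{equation}
These are equations (31) and (22) of \cite{NT}. The derivative bounds show that the
terms dropped from the free energy are also negligible in each order of
(\ref{TAPeq}). This holds at each site when $m$ is given, and on average over the
sites when $m$ depends on the patterns in any way.

\section{Transition Temperature of the TAP Equations}

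Following \cite{NT}, we define $T_{\rm SG}$ as the temperature $T>1$ at which the
linearization of (\ref{TAPeq}) about $m=0$ becomes marginal as $N\to\infty$. The
matrix of this linearization is the Hessian
\begin{equation}
\frac{\partial^2F_{\rm TAP}}{\partial m_i\partial m_j}\Big|_{m=0}
=\Big(T+\frac\alpha{T-1}\Big)\delta_{ij}-J_{ij}.
\end{equation}
The largest eigenvalue $J_{\max}$ of $J$ tends in probability to $1+2\sqrt\alpha$.
This is a theorem of Geman \cite{Gem}, and Appendix B gives a short proof which does
not need the density of eigenvalues. The smallest eigenvalue of the Hessian
therefore tends in probability to
\begin{equation}
T+\frac\alpha{T-1}-1-2\sqrt\alpha=\frac{(T-1-\sqrt\alpha)^2}{T-1}.
\end{equation}
Its only zero is the double zero at $T_{\rm SG}=1+\sqrt\alpha$.

\section{Discussion}

The step left open in \cite{NT} is the neglect of all other terms beyond the fourth
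order. Their size alone does not justify it. For example, the sum of
$J_{ij}^2J_{ik}^2$ over distinct sites has mean about $\alpha^2N$, and similar
``cactus'' clusters occur at every higher order. The closest earlier treatment of
all orders that we know is the combination of \cite{Mai} and \cite{Kuh}. The first
paper estimates the diagrams through spherical integrals, for rotationally invariant
couplings. The second constructs Feynman rules at fixed means and variances, and
matches symmetry factors to cancel cactus and pseudo-cactus diagrams against counter
diagrams. In section 2 the identity (\ref{glue}) replaces this whole cancellation.
After that, (\ref{count}) needs only the fact that a connected graph with $n$ links
has at most $n+1$ nodes. It applies directly to $\pm1$ patterns, whose couplings are
not rotationally invariant.

The ingredients have a history. The product in (\ref{glue}) is the factorization
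behind the exact cases of the cluster variation method \cite{Pel}. Its consequence
for $w_G$ is the spin analogue of Mayer's theorem on the virial expansion
\cite{May}; see \cite{PT,Sco} for rigorous versions for gases and for the Ising
model. The special role of cacti among graph sums of random matrices is also well
known \cite{PP,Mai,GJKP}. What we add is a direct route from (\ref{glue}) to the NT
formula, with error bounds. Part (ii) of the theorem matters because non-zero
solutions of (\ref{TAPeq}), retrieval states among them, depend on the patterns. For
such $m$ one cannot simply replace a product of couplings by its mean.

The equations (\ref{TAPeq}) have also been derived by the cavity method \cite{SS},
by the adaptive TAP method \cite{OW} and by belief propagation \cite{Mez}. These
derivations assume that cavity fields are Gaussian or that messages are weakly
correlated, and they do not estimate the Plefka coefficients. M\'ezard \cite{Mez}
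pointed out that the equations of \cite{MPV} and \cite{NT} agree once the diagonal
of $J$ is treated in the same way.

Finally, the theorem concerns each fixed order. We do not claim that the sum over
$n$ commutes with $N\to\infty$, and it cannot do so throughout the region
$\beta(1-q)<1$. At $m=0$ the expression (\ref{closed}), divided by $N$, tends to
$-\infty$ as $T\downarrow1$, whereas the exact $F(1)/N$ is at least
$-T\ln2-J_{\max}/2$. Likewise, section 3 is a statement about the TAP equations. The
equilibrium free energy is a separate problem, treated recently in \cite{Ali} and,
for Gaussian patterns, in \cite{CCM}.

\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section*{Appendix A. Uniformity in the Magnetizations}

Let $G$ be irreducible with $k$ sites and $n\ge2$ bonds. We show that, with
probability tending to one,
\begin{equation}
|\Delta_G(f)|\le CN^{4/5}\quad\mbox{for all }f_1,\dots,f_k\in[-1,1]^N.
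\label{unif}
\end{equation}
This gives part (ii) of the theorem. Indeed, $\sum_i|\partial E_n/\partial m_i|$ is
the maximum of $\sum_iu_i\,\partial E_n/\partial m_i$ over signs $u_i$, and the latter
sum is, like $E_n$, a fixed linear combination of quantities $\Delta_G(f)$.

Write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Frobenius norm.
Allow a different symmetric matrix $A_e$ in place of $J$ on each bond $e$ of
(\ref{Sigma}). For any chosen bond $e_0$ we then have
\begin{equation}
|\Sigma_G(f)|\le k^k\sqrt N\,\|A_{e_0}\|_2\prod_{e\ne e_0}\|A_e\| .
\label{MS}
\end{equation}
The proof follows Mingo and Speicher \cite{MS}, with the random colouring of
\cite{AYZ} and the ordering of \cite{LEC}.

Give each index $i$ an independent uniform colour in $\{1,\dots,k\}$, and set
$f_b(i)$ to zero unless $i$ has colour $b$. A tuple with a repeated index never
survives, and any other survives with probability $k^{-k}$. It is thus enough to
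bound the sum over all tuples, without the factor $k^k$.

List the sites of $G$, with the ends of $e_0$ first and last, so that every other
site has an earlier and a later neighbour. To do this, start from the two ends. By
irreducibility, any component of the unlisted sites is adjacent to two listed sites.
Join these by a path through the component, insert the inner sites of the path in
order just after the earlier end, and repeat. Now direct the bonds $e\ne e_0$
forwards, and cut $e_0$ into an input of the first site and an output of the last.
Each site $b$ has $r\ge1$ inputs and $r'\ge1$ outputs. Associate with it the map
${\bf e}_i^{\otimes r}\mapsto f_b(i)\,{\bf e}_i^{\otimes r'}$ which annihilates all
other tensors of the standard basis. Its norm is at most 1. Apply these maps in the
listed order, each followed by the $A_e$, $e\ne e_0$, on its outputs, leaving the
other tensor factors alone. The result is an $N\times N$ matrix $M$ with
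$\|M\|\le\prod_{e\ne e_0}\|A_e\|$, and the sum over all tuples is $\tr(A_{e_0}M)$.
Since $\|M\|_2\le\sqrt N\|M\|$, we obtain (\ref{MS}).

Regard $\xi$ as an $N\times p$ matrix, so that $J=(\xi\xi^{\sf T}-pI)/N$. By
Appendix B, the event $\Omega=\{\|\xi\|\le(2+\sqrt\alpha)\sqrt N\}$ has probability
tending to one. If $\xi,\xi'\in\Omega$ differ in $d$ entries, then
$\|J\|,\|J'\|\le C$ and $\|J-J'\|_2\le C\sqrt{d/N}$. Changing one bond at a time and
using (\ref{MS}), we see that the two values of $\Delta_G(f)$ differ by at most
$C\sqrt d$.

Fix $f$. Let $\Omega_1$ and $\Omega_2$ be the parts of $\Omega$ on which
$|\Delta_G(f)|\le N^{4/5}$ and $|\Delta_G(f)|\ge2N^{4/5}$, respectively. Their
Hamming distance is at least $cN^{8/5}$, and $\Prob(\Omega_1)\ge\frac12$ for large
$N$, uniformly in $f$, by (\ref{count}). For two subsets of $\{\pm1\}^{Np}$ at
Hamming distance $d$, the product of the probabilities is at most $e^{-d^2/(Np)}$.
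This is the bounded differences inequality \cite{McD}, applied to the distance from
one of the sets. Hence
\begin{equation}
\Prob(\Omega_2)\le2\exp(-cN^{6/5}).
\end{equation}
We may sum this over the $\exp[O(N\ln N)]$ choices of $f$ whose entries are multiples
of $N^{-k}$. Since $|J_{ij}|\le p/N$, rounding any $f$ to such a choice changes
$\Delta_G(f)$ by $O(1)$. This proves (\ref{unif}).

\setcounter{equation}{0}
\renewcommand{\theequation}{B\arabic{equation}}
\section*{Appendix B. Largest Eigenvalue of $J$}

Put $X=\|\xi\|/\sqrt N$. As $J_{\max}=X^2-p/N$, we must show that
$X\to1+\sqrt\alpha$ in probability.

For the upper bound we compare moments, as in \cite{BvH}, with those of an
$N\times p$ matrix $g$ of independent standard Gaussians. The Slepian--Gordon
comparison and Gaussian concentration give
$\Prob(\|g\|\ge\sqrt N+\sqrt p+t)\le e^{-t^2/2}$ for $t\ge0$
\cite[Theorem II.13]{DS}. Each moment of a sign lies between zero and the same
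moment of a Gaussian, so
\begin{equation}
\overline{\|\xi\|^{2r}}\le\overline{\tr(\xi\xi^{\sf T})^r}
\le\overline{\tr(gg^{\sf T})^r}\le N\big(\sqrt N+\sqrt p+\sqrt{2r}\big)^{2r}.
\end{equation}
Taking $r=\lceil\ln^2N\rceil$ shows that
$\limsup(\overline{X^\ell})^{1/\ell}\le1+\sqrt\alpha$ for every fixed $\ell\ge1$.

Next, let $u,w$ be top unit singular vectors of $\xi$. Resampling $\xi_i^\mu$ lowers
$\|\xi\|$ by at most $2|u_iw_\mu|$. The Efron--Stein inequality bounds a variance by
the sum of the mean squares of such decreases \cite[Theorem 3.1]{BLM}, so $X$ has
variance at most $4/N$. Since its moments are bounded, $X-\overline X$ tends to zero
in every $L^\ell$.

For the lower bound, $\overline{\tr(\xi\xi^{\sf T})^r}$ counts the closed walks of
$2r$ steps from a site which alternate between sites and patterns and use every link
an even number of times. Fix $r$, and keep only the walks which at each step either
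advance to a new node or retreat one link towards the start. An advance has
$p-O(1)$ choices from an even depth and $N-O(1)$ from an odd depth. Therefore
\begin{equation}
\overline{X^{2r}}\ge N^{-r-1}\,\overline{\tr(\xi\xi^{\sf T})^r}\ge(B^{2r})_{00}-o(1),
\end{equation}
where $B$ is the symmetric tridiagonal matrix on $\{0,1,2,\dots\}$ with zero diagonal
and off-diagonal entries $\sqrt\alpha,1,\sqrt\alpha,1,\dots$. It follows that
$\liminf\overline X\ge[(B^{2r})_{00}]^{1/2r}$ for every $r$. The right-hand side
tends to $\|B\|$, because the first basis vector is cyclic for $B$. Testing $B$ on the
indicator of a long interval gives $\|B\|\ge1+\sqrt\alpha$. Thus
$\overline X\to1+\sqrt\alpha$, and the variance bound completes the proof.

\end{document}
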